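# Degree-free distance bounds for real polar varieties and the stability of sums of squares certificates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polar varieties of generic linear projections reduce a real algebraic set to finitely many points, and a polynomial optimization problem to problems on curves. We determine, up to doubly logarithmic factors in the exponent, how much distance this reduction loses.

Let $M$ be a closed $C^1$ submanifold of $\mathbb R^n$ of dimension $d\ge 3$, let $f$ be a $C^1$ function on $M$, and fix $p\in M$. In random orthonormal coordinates, with probability at least $1-d^{-1/2}$, the real polar curves contain a point $x$ with $f(x)\le f(p)$ and
$$|x|\le \exp\big(Cd(\log\log d)^2/\log d\big)\,|p|,$$
where $C$ is absolute. The bound involves no degree, height, curvature or ambient dimension, and follows from a theorem on arbitrary closed sets. Conversely, an explicit smooth cubic hypersurface of $\mathbb R^n$, at distance $1$ from the origin, has with high probability no polar point of norm less than $\exp(cn/\log n)$.

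We deduce that inexact sums of squares certificates on polar curves give, with high probability, lower bounds on a prescribed ball with an explicit error. The loss in that error bound is necessary up to the same factors in the exponent.

*Key words:* Global constrained optimization, polar varieties, sums of squares, random projections

## 1. Introduction

**Motivation and problem statement.** Let $V\subset\mathbb C^n$ be a smooth equidimensional variety of dimension $d$, given by real generators of its ideal. Let $f$ be a real polynomial, and put
$$f^\star=\inf_{x\in V\cap\mathbb R^n}f(x).$$
Greuet, Guo, Safey El Din and Zhi (2012) certify lower bounds on $f^\star$ even when it is not attained. After a generic linear change of coordinates $\mathbf A$, they replace $V$ by sets $V(\mathsf M_i^{\mathbf A})$, which are linear sections of critical loci of linear projections. We call these sets polar curves. They prove that the infimum is unchanged, and that every strict lower bound has a sums of squares certificate on each polar curve.

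This theorem does not say *where* the polar curves take small values. That information is needed in practice. A semidefinite solver returns identities with a small polynomial residual, and such identities are informative only in a bounded region. If the polar curves reach a value of $f$ only very far from the origin, a numerical certificate can miss a value that $f$ takes in the unit ball.

We therefore ask the following question. If $V$ has a real point of norm $R$ where $f\le t$, how far must one go along the polar curves to find such a point? The same question arises for the finite sets used to sample the connected components of $V\cap\mathbb R^n$.

We show that the loss is bounded in terms of $d$ alone, and that its worst case is
$$\exp\big(d/(\log d)^{1+o(1)}\big).$$
The upper bound needs no algebraic hypothesis. The lower bound already occurs in degree three.

**Prior works.** Bank et al. (1997) introduced polar varieties into real equation solving. Safey El Din and Schost (2003) proved that their sections by a generic flag meet every component of a smooth real variety, compact or not. Guo et al. (2010) and Greuet et al. (2012) combined this geometry with a representation theorem of Schweighofer (2006). Greuet and Safey El Din (2014) derived an exact optimization algorithm. These arguments rest on Noether normalization.

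Elliott et al. (2023) quantified the genericity conditions and the bit complexity of the sampling algorithm. Height estimates of this kind bound the norms of the sample points by quantities that depend on degrees and coefficients and are doubly exponential in $n$. They do not compare a sample point with the nearest point of its component.

The tangency varieties of Hà and Phạm (2009), centered at the origin, contain the nearest points of all sublevel sets and so lose nothing. Their equations require larger minors, which is the reason for preferring linear projections. Our results measure the cost of that preference. For another analysis of inexact certificates, see Lasserre and Magron (2019).

The closest degree-free results we know belong to integral geometry. Ivanov's inequality for Vitushkin variations (see Yomdin and Comte, 2004, Chapter 3) bounds from below a sum of mean numbers of components of affine sections of a set. A mean may be carried by very few sections, whereas we need a statement about most flags. Alexander (1974) bounded from below the measure, without multiplicities, of the subspaces meeting a complex analytic set.

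**Basic definitions, assumptions and notations.** We identify vectors with linear forms, and write $|x|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants, which may change from line to line. For $S\subset\mathbb R^n$, put
$$\delta(S)=\inf_{x\in S}|x|,\qquad \delta(\emptyset)=+\infty.$$

Independent linear forms $g_1,\dots,g_n$ define a flag
$$L_k=\{g_1=\dots=g_k=0\},\qquad 0\le k\le n.$$
A *random flag* is obtained from independent standard Gaussian vectors $g_i$. The columns of a Haar-distributed orthogonal matrix $\mathbf A$ give the same distribution of flags.

An *extremal point of level $k$* of a closed set $S$ is a local maximum or minimum, not necessarily strict, of $g_{k+1}$ on $S\cap L_k$. This notion depends only on the flag.

**Notations 1.1.** For $1\le d\le n$, let $E_d(S)$ be the union of $S\cap L_d$ and of the extremal points of $S$ of level less than $d$.

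Let $M$ be a $C^1$ submanifold of dimension $d\geq 1$, without boundary and closed in $\mathbb R^n$. Let $f$ be a $C^1$ function on $M$. Write $\operatorname{crit}(\cdot)$ for the set where a map on $M$ is not a submersion, and put
$$P(M)=(M\cap L_d)\cup\bigcup_{k<d}L_k\cap\operatorname{crit}(g_1,\dots,g_{k+1}),$$
$$W(M,f)=(M\cap L_{d-1})\cup\bigcup_{k<d-1}L_k\cap\operatorname{crit}(g_1,\dots,g_{k+1},f).$$

Both sets are closed. For $M=V\cap\mathbb R^n$, the set $P(M)$ is the real sample set of Safey El Din and Schost. In the coordinates $x=\mathbf{AX}$, the set $W(M,f)$ is the real part of $\bigcup_{i=1}^dV(\mathsf M_i^{\mathbf A})$. Here $\mathsf M_i^{\mathbf A}$ consists of:

- the equations $\mathbf F^{\mathbf A}$ of $V$ in the new coordinates;
- the variables $X_1,\dots,X_{i-1}$;
- for $i<d$, the minors of size $n-d+1$ of the Jacobian matrix of $(\mathbf F^{\mathbf A},f^{\mathbf A})$ with respect to $X_{i+1},\dots,X_n$.

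**Statement of the main results.**

**Theorem 1.2.** There is an absolute constant $C$ with the following property. Let $S\subset\mathbb R^n$ be any non-empty closed set with $0\notin S$, and let $1\le d\le n$. For a random flag:

(a) For all $t>0$,
$$\mathbb P\big(\delta(E_d(S))>t\,\delta(S)\big)\le C^d\,t^{-1/2}.$$

(b) If $d\ge3$, then with probability at least $1-d^{-1/2}$,
$$\delta(E_d(S))\le\Lambda_d\,\delta(S),\qquad\text{where }\ \Lambda_d=\exp\left(\frac{Cd(\log\log d)^2}{\log d}\right).$$

The next theorem shows that only the factor $(\log\log d)^2$ could be removed. We do not know whether it can.

**Theorem 1.3.** There are absolute constants $c,C$ with the following property. Let $n\ge 2$ and $h$ be integers with $C\log n\le h\le n/(C\log n)$. Put
$$a_i=\frac1n\Big(1+\frac1h\Big)^i,\qquad \Theta=2^{\lfloor n/(2h)\rfloor}.$$
Let $M$ be the set of real points of the smooth cubic
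$$X_n^3=1+\sum_{i<n}a_i^2X_i^2.$$
Then $\delta(M)=1$, and $\delta(P(M))\ge\Theta$ with probability at least $1-e^{-ch}$.

Taking $h$ of order $\log n$ gives the loss $\exp(cn/\log n)$.

No better choice of coordinates, made in advance, avoids this. Fix any $N\le\exp(c'n/\log n)$ flags, with $c'$ a small constant. Take $h$ of order $\log(nN)$ and rotate the cubic at random. By a union bound, some rotation has loss at least $\exp(cn/\log(nN))$ for all $N$ flags.

For optimization, Theorem 1.2 has the following consequences.

**Corollary 1.4.** Let $M\neq\emptyset$ and $f$ be as in Notations 1.1. Almost surely, $P(M)$ meets every connected component of $M$, and
$$\inf_{W(M,f)}f=\inf_Mf.$$
If $d\ge3$, each of the following holds with probability at least $1-d^{-1/2}$.

(1) A given component $K$ of $M$ contains a point of $P(M)$ of norm at most $\Lambda_d\,\delta(K)$.

(2) For a given $p\in M$, some $x\in W(M,f)$ satisfies $f(x)\le f(p)$ and $|x|\le\Lambda_d|p|$.

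(3) If $M$ and $f$ are semi-algebraic and $f^\star=\inf_M f$ is not attained, then
$$\lim_{t\downarrow f^\star}\frac{\delta(W(M,f)\cap\{f\le t\})}{\delta(M\cap\{f\le t\})}\le\Lambda_d.$$

The limit in (3) is almost surely finite, for every $d\ge1$.

Thus the reduction of Greuet et al. preserves the infimum for arbitrary $C^1$ data. In the semi-algebraic case, the polar curves also approach an unattained infimum at the best possible rate, up to a constant factor in the norm.

*Proof of Corollary 1.4.* Suppose that $(g_1,\dots,g_{k+1})$ is a submersion at $x\in K\cap L_k$. Then $g_{k+1}$ can be increased and decreased near $x$ within $K\cap L_k$. Hence $E_d(K)\subset P(M)\cap K$.

For $S=M\cap\{f\le t\}$, the same argument, keeping $f$ constant, gives $E_d(S)\subset W(M,f)\cap S$.

If $K$ or $S$ contains the origin, the origin is the required point. Otherwise, Theorem 1.2(b) gives (1) and (2). The distances are attained because $P(M)$ and $W(M,f)$ are closed. The first assertion follows from Theorem 1.2(a), applied to the countably many components and to the sublevel sets of a minimizing sequence.

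For a fixed flag, the ratio in (3) is a semi-algebraic function of $t$, so it has a limit in $[1,+\infty]$. Choose $t_j\downarrow f^\star$. By Fatou's lemma, the probability that the limit exceeds a number $s$ is at most the lower limit of the probabilities that the ratio at $t_j$ exceeds $s$. Both remaining assertions now follow from Theorem 1.2. □

**Computational aspects of the contribution.** Let $V$ and $f$ be algebraic as above, let $\mathbf A$ be orthogonal, and let $B$ be a value of $f$ on $V\cap\mathbb R^n$. An *$(\varepsilon,\ell)$-certificate* for a number $a$ is a family of identities
$$f^{\mathbf A}-a+\mathsf R_i=\mathsf S_i+\mathsf T_i\,(B-f^{\mathbf A})\mod\langle\mathsf M_i^{\mathbf A}\rangle,\qquad 1\le i\le d.$$
Here $\mathsf S_i,\mathsf T_i$ are sums of squares, and the residuals satisfy $|\mathsf R_i(x)|\le\varepsilon(1+|x|)^\ell$ on $\mathbb R^n$. The certificates of Greuet et al. are the case $\varepsilon=0$.

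**Proposition 1.5.** Let $\mathbf A$ be Haar-distributed.

(a) Suppose that $d\ge3$. Fix $R$ such that $f_R=\min\{f(x)\mid x\in V\cap\mathbb R^n,\ |x|\le R\}$ is at most $B$. With probability at least $1-d^{-1/2}$, for all $a,\varepsilon,\ell$, the existence of an $(\varepsilon,\ell)$-certificate for $a$ implies
$$f_R\ge a-\varepsilon(1+\Lambda_dR)^\ell.$$

(b) For $V=\mathbb C^n$ and $n$ large, there is a rational quartic $f$, bounded below, with $f(0)=1$ and $f_2\le-6$, which has the following property. With probability at least $1-1/n$, the number $0$ has an $(e^{-cn/\log n},4)$-certificate with $B=1$.

In this residual model, a guarantee on the ball of radius $R$ therefore costs $O(\ell d(\log\log d)^2/\log d)$ extra bits of accuracy. Already for $\ell=4$, it may cost $cd/\log d$ bits. We make no claim about the degrees of the certificates or the conditioning of the semidefinite programs.

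**Structure of the paper.** Section 2 proves Theorem 1.2, assuming a lemma on blocks of hyperplanes. Section 3 proves that lemma. Section 4 contains the proofs of Theorem 1.3 and Proposition 1.5.

## 2. Proof of Theorem 1.2

The relation "$x$ is an extremal point of level $k$" is Borel in $(x,g_1,\dots,g_n)$. Events asserting the existence of such a point in a Borel region are therefore analytic, and so measurable for the completed probability measure. When a point of a compact set is needed, we take the lexicographically smallest one.

We write $\gamma$ for a standard real Gaussian variable and $\phi$ for its density.

### 2.1. Auxiliary results on hyperplane sections

In this paragraph, $S$ is a closed subset of a Euclidean space and $g$ is a standard Gaussian vector of that space.

**Lemma 2.1.** Let $Z$ be compact, let $x\in S$ be an interior point of $Z$, and let $K$ be the connected component of $x$ in $S\cap Z$. Suppose that a linear form $u$ has no local maximum on $S$ in the interior of $Z$. Then some $z\in K\cap\partial Z$ satisfies $u(z)\ge u(x)$.

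*Proof.* Otherwise $K$ is disjoint from the compact set $T=S\cap\partial Z\cap\{u\ge u(x)\}$. In a compact metric space, a component is the intersection of the open and closed sets containing it. So there is an open and closed subset $K'$ of $S\cap Z$ which contains $K$ and misses $T$.

A maximum point of $u$ on $K'$ has value at least $u(x)$, so it is interior to $Z$. It is then a local maximum on $S$, a contradiction. □

The next estimate is a known anti-concentration property of Gaussian maxima. The argument goes back to Ylvisaker (1968); see also Chernozhukov et al. (2015).

**Lemma 2.2.** Let $A$ be a non-empty compact set of unit vectors and let $v$ be a fixed vector. For all $s>0$,
$$\mathbb P\Big(\big|\max_{a\in A}\langle g+v,a\rangle\big|\le s\Big)\le6(2+|v|)\,s.$$

*Proof.* We may assume $s<1$. First let $A$ be finite, and put $X_a=\langle g+v,a\rangle$. The variables $X_b-\langle a,b\rangle X_a$ are jointly independent of $X_a$. Hence the maximum has density
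$$\psi(t)=\sum_{a\in A}\phi(t-\langle v,a\rangle)\ \mathbb P\Big(X_b-\langle a,b\rangle X_a\le t(1-\langle a,b\rangle)\ \text{ for all }b\ne a\Big).$$
Each probability in this sum is non-decreasing in $t$. For $|t|\le1$ and $0\le h\le1/(2+|v|)$, we get
$$\psi(t+h)\ge\psi(t)\,e^{-h(1+|v|)-h^2/2}\ge\psi(t)/e.$$
Integrating in $h$ gives $\psi(t)\le e(2+|v|)$ on $[-1,1]$.

For compact $A$, approximate by finite subsets and apply this bound to an open interval slightly larger than $[-s,s]$. □

**Lemma 2.3.** Let $x\in S$, let $\rho,s>0$, and put $u=g+v$ with $v$ fixed. Consider the event that $|u(x)|\le s$ and that $u$ has neither a zero nor a local extremum on $S$ in the closed ball $Z$ of center $x$ and radius $\rho$. Its probability is at most $12(2+|v|)s/\rho$.

*Proof.* Let $K$ be the component of $x$ in $S\cap Z$. It does not depend on $u$. On the event in question, choose the sign $\sigma$ such that $\sigma u(x)<0$. Since $K$ is connected, $\sigma u<0$ on $K$. By Lemma 2.1, $K\cap\partial Z$ is non-empty and
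$$0\le\max_{z\in K\cap\partial Z}\sigma u(z-x)<|u(x)|\le s.$$
Apply Lemma 2.2 to the unit vectors $\sigma(z-x)/\rho$, for each of the two signs. □

### 2.2. The block lemma and proof of Theorem 1.2

Lemma 2.3 loses a constant factor for each hyperplane. The following lemma loses only a polynomial factor for a whole block, provided that extremal points are very unlikely within that block. It is proved in Section 3.

**Lemma 2.4.** There are absolute constants $m_0,C$ with the following property. Let $S$ be a non-empty closed subset of a Euclidean space of dimension at least $m\ge m_0$, with $0\notin S$. Let $H$ be the probability that $S$ has an extremal point of level less than $m$ and of norm at most $m^5\delta(S)$. Then
$$\mathbb P\big(\delta(S\cap L_m)>m^5\delta(S)\big)\le\frac Cm+m^{Cm}H.$$

Let $\mathcal F_k$ be generated by $g_1,\dots,g_k$. Let $\pi_k$ be the infimum of the norms of the extremal points of level less than $k$. Put
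$$r_k=\delta(S\cap L_k),\qquad Y_k=\min(r_k,\pi_k).$$
Then $Y_0=\delta(S)$ and $Y_d=\delta(E_d(S))$.

Extremal points of level at least $k$ lie in $S\cap L_k$. Hence $(Y_k)$ is non-decreasing, and it is constant from the first index at which $\pi_k\le r_k$.

*Proof of assertion (a).* Condition on $\mathcal F_k$ and suppose that $r_k<\pi_k$. Let $x$ be a point of $S\cap L_k$ of norm $r_k$. The restriction of $g_{k+1}$ to $L_k$ is standard Gaussian.

For $t\ge1$, apply Lemma 2.3 in $L_k$ with $v=0$, $\rho=t|x|$ and $s=t^{1/4}|x|$. This gives
$$\mathbb P\big(Y_{k+1}>(1+t)Y_k\mid\mathcal F_k\big)\le24t^{-3/4}+\mathbb P(|\gamma|>t^{1/4})\le27t^{-3/4}.$$
The same bound is trivial if $\pi_k\le r_k$. So all $Y_k$ are almost surely finite, and there is an absolute $C_0>1$ such that
$$\mathbb E\big[(Y_{k+1}/Y_k)^{1/2}\mid\mathcal F_k\big]\le C_0.\tag{1}$$
Therefore $\mathbb E(Y_d/Y_0)^{1/2}\le C_0^d$, and Markov's inequality proves (a).

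*Proof of assertion (b).* By (a), we may assume that $d$ is large. Let $m\ge m_0$ be an integer to be chosen, and put $J=\lfloor d/m\rfloor$. For $0\le j<J$, set
$$\Delta_j=\log(Y_{(j+1)m}/Y_{jm}).$$

Let $Q_j$ be the event that there is an extremal point of level in $[jm,(j+1)m)$ and of norm at most $m^5r_{jm}$. Put
$$H_j=\mathbb P(Q_j\mid\mathcal F_{jm}),\qquad A_j=\{r_{jm}<\pi_{jm}\}\setminus(Q_0\cup\dots\cup Q_{j-1}).$$
The event $A_j$ is $\mathcal F_{jm}$-measurable, and the events $A_j\cap Q_j$ are disjoint. Hence
$$\mathbb E\sum_j\mathbf 1_{A_j}H_j\le1.\tag{2}$$

We claim that
$$\log(Y_{Jm}/Y_0)\le5\log m+\sum_j\mathbf 1_{A_j}\Delta_j.\tag{3}$$
This is clear if all $A_j$ hold. Otherwise let $j$ be the first index at which $A_j$ fails; then $j\ge1$. If $\pi_{jm}\le r_{jm}$, the sequence $Y$ is constant from index $jm$ on. If not, $Q_{j-1}$ holds, and all later values of $Y$ are at most $m^5r_{(j-1)m}=m^5Y_{(j-1)m}$. In both cases (3) follows.

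By (1), for $s\ge0$,
$$\mathbb P(\Delta_j>2m\log C_0+s\mid\mathcal F_{jm})\le e^{-s/2}.\tag{4}$$
In particular $\mathbb E[\Delta_j^2\mid\mathcal F_{jm}]\le Cm^2$.

On $A_j$, apply Lemma 2.4 to $S\cap L_{jm}$ in $L_{jm}$. It shows that $\Delta_j\le5\log m$ outside an event of conditional probability at most $C/m+m^{Cm}H_j$. With (4), this gives on $A_j$
$$\mathbb E[\Delta_j\mid\mathcal F_{jm}]\le5\log m+2m\log C_0\Big(\frac Cm+m^{Cm}H_j\Big)+2\le C_1\log m+m^{C_1m}H_j,$$
for an absolute constant $C_1$.

The sum of martingale differences
$$N=\sum_j\mathbf 1_{A_j}\big(\Delta_j-\mathbb E[\Delta_j\mid\mathcal F_{jm}]\big)$$
satisfies $\mathbb EN^2\le Cdm$. By (3),
$$\log\frac{Y_d}{Y_0}\le\Big(C_1\frac dm+5\Big)\log m+m^{C_1m}\sum_j\mathbf 1_{A_j}H_j+N+\log\frac{Y_d}{Y_{Jm}}.$$

Choose $m=\lfloor c\log d/\log\log d\rfloor$, with $c$ so small that $m^{C_1m}\le d^{1/4}$. The first term on the right is $O(d(\log\log d)^2/\log d)$. By (2), the bound on $\mathbb EN^2$, and (1), each of the other three terms exceeds $d^{0.9}$ with probability $O(d^{-0.65})$. This proves (b). □

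## 3. Proof of the block lemma

The subspace $L_m$ does not depend on the order or the choice of its equations. We shall choose them so that each of the first $m-1$ nearly vanishes at the point found so far. These $m-1$ sections then cost almost nothing, and only the last one needs a long move. The resulting flag is atypical, but its density is essentially at most $m^{Cm}$. This is the source of the coefficient of $H$.

The change of measure is in the spirit of the planting method for random constraint problems (Achlioptas and Coja-Oghlan, 2008).

After scaling, assume that $\delta(S)=1$. Throughout this section $m$ is large, and
$$\tau=m^{-4},\qquad\eta=m^{-10},\qquad t_0=2\eta/\tau=2m^{-6}.$$

### 3.1. Hyperplanes passing close to a point

Let $1\le|x|\le3/2$ and $e=x/|x|$. Define the cylinder
$$Z(x)=\{\alpha e+z'\mid z'\perp e,\ |z'|\le\tau,\ 1/2\le\alpha\le|x|+\tau\}.$$

**Lemma 3.1.** Let $S'$ be a closed subset of a Euclidean space, with $\delta(S')\ge1$, and let $x\in S'$ satisfy $|x|\le3/2$. Let $w$ be standard Gaussian in $e^\perp$.

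Let $D$ be the following event: for some sign $\sigma$ and almost every $t\in[t_0,2t_0]$, the form $\sigma w-te$ has a local maximum on $S'$ in $Z(x)$.

Outside $D$ and a further event of probability at most $96m^{-2}$, every form $w+se$ with $|s|\le\eta$ has a zero on $S'\cap Z(x)$.

*Proof.* Let $K$ be the component of $x$ in $S'\cap Z(x)$. Suppose that $D$ fails and that $w+se$ has no zero on $K$, where $|s|\le\eta$. Choose $\sigma$ with $\sigma s<0$. By connectedness, every $z=\alpha e+z'\in K$ satisfies
$$\sigma w(z)<|s|\alpha\le2\eta.\tag{5}$$

Since $D$ fails, there is $t\in[t_0,2t_0]$ such that $\sigma w-te$ has no local maximum on $S'$ in $Z(x)$. Lemma 2.1 gives a point $z\in K\cap\partial Z(x)$ with
$$\sigma w(z)\ge t(\alpha-|x|)\ge-2t_0.$$

This point is not on the face $\alpha=1/2$, whose points have norm less than $1$. It is not on the face $\alpha=|x|+\tau$ either, by (5) and $t\tau\ge2\eta$. Hence $|z'|=\tau$.

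So the compact set of unit vectors
$$A=\{z'/\tau\mid \alpha e+z'\in K,\ |z'|=\tau\}$$
is non-empty, and
$$\big|\max_{a\in A}\sigma w(a)\big|\le2t_0/\tau=4m^{-2}.$$
The set $A$ does not depend on $w$. Lemma 2.2, applied for both signs, concludes the proof. □

### 3.2. A change of measure

Let $u_1,\dots,u_m$ be independent standard Gaussian forms, with law $\mathbb P$. In the rest of this section, $L_i=\{u_1=\dots=u_i=0\}$.

Fix $x_0\in S$ of norm $1$. For $1\le i<m$, say that *step $i$ succeeds* if all earlier steps have succeeded and $S\cap L_i\cap Z(x_{i-1})\neq\emptyset$. In that case, let $x_i$ be a point of this set. Otherwise put $x_i=x_{i-1}$.

The point $x_i$ depends only on $u_1,\dots,u_i$. With $e_i=x_i/|x_i|$, we always have
$$1\le|x_i|\le1+2i\tau\le3/2,\qquad|e_i-e_{i-1}|\le2\tau.\tag{6}$$

Write $u_i=w_i+s_ie_{i-1}$ with $w_i\perp e_{i-1}$. Given $u_1,\dots,u_{i-1}$, the variables $w_i$ and $s_i$ are independent and standard Gaussian.

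Put $p_\eta=\mathbb P(|\gamma|\le\eta)$ and $\beta=\mathbb E|\gamma|^{m-1}\ge1$. Let $\mathbb P^*$ be the law whose density with respect to $\mathbb P$ is
$$\Psi^*=\frac{1+|s_m|^{m-1}}{1+\beta}\prod_{i<m}\frac{\mathbf 1_{\{|s_i|\le\eta\}}}{p_\eta}.$$
Each factor has conditional mean one. Under $\mathbb P^*$, given $u_1,\dots,u_{i-1}$, the following therefore hold.

- The vector $w_i$ is still standard Gaussian and independent of $s_i$.
- If $i<m$, then $|s_i|\le\eta$.
- If $i=m$, the law of $s_m$ is a mixture of the standard Gaussian law and the symmetrized $\chi$ law with $m$ degrees of freedom. In particular, its density is at most $1$ and its second moment is at most $m$.

**Lemma 3.2.** For every event $F$ depending only on $L_m$,
$$\mathbb P(F)\le2e^2\,\mathbb P^*(F)+1/m.$$

*Proof.* Realize the forms as $u_i(x)=\langle o_i,Gx\rangle$. Here $G$ is a standard Gaussian matrix with $m$ rows, and $(o_1,\dots,o_m)$ is an independent uniformly distributed orthonormal basis of $\mathbb R^m$. Then $L_m=\ker G$.

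The quantity
$$\varrho_i=\Big(\sum_{l\ge i}u_l(e_{i-1})^2\Big)^{1/2}$$
is the norm of the projection of $Ge_{i-1}$ orthogonally to $o_1,\dots,o_{i-1}$. It is thus determined by $G,o_1,\dots,o_{i-1}$. Given these data, $s_i$ is distributed as $\varrho_i$ times a coordinate of a uniform point on the sphere $\mathbb S^{m-i}$.

For $i<m$, let $\kappa_i$ be the conditional probability that $|s_i|\le\eta$, and put
$$\Psi=\prod_{i<m}\mathbf 1_{\{|s_i|\le\eta\}}/\kappa_i.$$
Successive conditioning gives $\mathbb E[\Psi\mid G]=1$. Hence
$$\mathbb P(F)=\mathbb E[\Psi\mathbf 1_F].\tag{7}$$

We now compare $\Psi$ with $\Psi^*$. A coordinate on $\mathbb S^j$ has density $b_j(1-s^2)^{(j-2)/2}$, where $b_j=|\mathbb S^{j-1}|/|\mathbb S^j|$. Integrating over $|s|\le\eta/(\varrho_i+m\eta)\le1/m$ gives
$$\kappa_i\ge\Big(1-\frac1m\Big)\frac{2\eta\, b_{m-i}}{\varrho_i+m\eta}.$$
Integration of the Gaussian density in polar coordinates shows that
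$$\prod_{j=1}^{m-1}b_j=\frac2{|\mathbb S^{m-1}|}=(2\pi)^{-(m-1)/2}\beta.$$
Since $p_\eta\le2\eta(2\pi)^{-1/2}$, we obtain
$$\Psi\le\frac e\beta\prod_{i<m}\frac{\mathbf 1_{\{|s_i|\le\eta\}}}{p_\eta}\,(\varrho_i+m\eta).\tag{8}$$

Put $\xi=\max_{i\le l}|u_l(e_{i-1}-e_{l-1})|$. Where $\Psi\ne0$, the triangle inequality gives
$$\varrho_i+m\eta\le|s_m|+2m\eta+\sqrt m\,\xi.\tag{9}$$
If $\xi\le m^{-2}$, the right side is at most $|s_m|+1/m$. Moreover $(|s|+1/m)^{m-1}\le e(1+|s|^{m-1})$. So (8) yields
$$\Psi\le2e^2\Psi^*\quad\text{on }\{\xi\le m^{-2}\}.$$

It remains to treat the event $\xi>m^{-2}$. Under $\mathbb P$, for $i\le l$, the form $u_l$ is independent of $e_{i-1}-e_{l-1}$. By (6), this vector has norm at most $2m^{-3}$. Thus
$$\mathbb P(\xi>m^{-2})\le2m^2e^{-m^2/8}.$$
By (8), (9) and Gaussian moment bounds, $\mathbb E\Psi^2\le m^{Cm}$. The Cauchy–Schwarz inequality gives
$$\mathbb E[\Psi\mathbf 1_{\{\xi>m^{-2}\}}]\le m^{Cm}e^{-m^2/16}\le1/m.$$
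The lemma follows from (7). □

### 3.3. Proof of Lemma 2.4

Let $F=\{\delta(S\cap L_m)>m^5\}$. By Lemma 3.2, it suffices to show that $\mathbb P^*(F)\le C/m+m^{Cm}H$.

We have $\mathbb P^*(|s_m|>m)\le1/m$, and
$$\Psi^*\le m^{Cm}\quad\text{on }\{|s_m|\le m\}.\tag{10}$$

*The first $m-1$ steps.* Let $D_i$ be the event that the steps before $i$ succeed and that the event $D$ of Lemma 3.1 occurs for $S\cap L_{i-1}$, the point $x_{i-1}$ and the restriction of $w_i$ to $L_{i-1}$.

Work under $\mathbb P$, and condition on $u_1,\dots,u_{i-1},w_i$. Suppose that $D_i$ occurs with sign $\sigma$. With probability at least $\phi(1)t_0$, we have $-\sigma s_i\in[t_0,2t_0]$. In that case $u_i$ almost surely has a local extremum on $S\cap L_{i-1}$ in $Z(x_{i-1})$. This is an extremal point counted by $H$, so
$$\mathbb P(D_i)\le Cm^6H.$$

Now apply Lemma 3.1 under $\mathbb P^*$ at each step, and use (10) for the events $D_i$. We get
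$$\mathbb P^*(\text{some step fails and }|s_m|\le m)\le96/m+m^{Cm}H.$$

*The last step.* Suppose that all $m-1$ steps succeed, so that $x=x_{m-1}\in S\cap L_{m-1}$. On $F$, the form $u_m$ has no zero on $S\cap L_{m-1}$ within distance $\rho=m^4$ of $x$.

If it has a local extremum there, that extremal point has norm at most $m^5$. By (10), this happens together with $|s_m|\le m$ with $\mathbb P^*$-probability at most $m^{Cm}H$.

For the remaining case, condition on $u_1,\dots,u_{m-1}$. On $[-m,m]$, the density of $s_m$ is at most
$$1\le3\sum_{j=-m}^m\phi(s-j).$$
Hence, on $\{|s_m|\le m\}$, the law of $u_m$ restricted to $L_{m-1}$ is dominated by three times the sum of the laws of $g+je_{m-1}$, $|j|\le m$. Also $|u_m(x)|\le2m$ on this event. By Lemma 2.3, the remaining case has probability at most
$$3(2m+1)\cdot12(2+m)\cdot2m/m^4\le C/m.$$

Adding these bounds proves Lemma 2.4. □

## 4. Lower bounds and computational aspects

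We use the notations of Theorem 1.3. Write $x=(y,t)$ with $y\in\mathbb R^{n-1}$, and put $\|y\|_a^2=\sum a_i^2y_i^2$. For $0\le k\le n-1$, define
$$\mu_k=\min\{\|y\|_a\mid(y,1)\in L_k\}.$$
Almost surely these numbers are finite. They are non-decreasing in $k$.

The idea is that a polar point at level $k$ forces a jump from $\mu_k$ to $\mu_{k+1}$. With our weights, the sequence becomes very large without ever jumping.

### 4.1. A random matrix estimate

**Lemma 4.1.** Let $K=\lfloor n/2\rfloor$. With probability at least $1-e^{-ch}$:

(i) $\mu_h<1$;

(ii) $\mu_k<\frac43\mu_{k-1}$ for $h<k\le K$;

(iii) $\mu_K^2>\Theta$.

We use two standard estimates.

*(Davidson and Szarek, 2001, Theorem II.13):* For $N'\le N$, the singular values of a standard Gaussian $N\times N'$ matrix lie in $[\sqrt N-\sqrt{N'}-s,\sqrt N+\sqrt{N'}+s]$ with probability at least $1-2e^{-s^2/2}$.

*(Laurent and Massart, 2000, Lemma 1):* If $\Sigma$ is positive semidefinite and $b$ is standard Gaussian, then
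$$|b^t\Sigma b-\operatorname{tr}\Sigma|\le2\sqrt{s\operatorname{tr}\Sigma^2}+2s\|\Sigma\|$$
with probability at least $1-2e^{-s}$.

*Proof of Lemma 4.1.* Fix $k$ with $h\le k\le K$. Write the matrix with rows $g_1,\dots,g_k$ as $(\Gamma\mid b)$. Let $\gamma_1,\dots,\gamma_{n-1}$ be the columns of $\Gamma$, and put
$$\Omega=\sum_ia_i^{-2}\gamma_i\gamma_i^t.$$
For $v\in\mathbb R^k$, the minimum of $\|y\|_a^2$ subject to $\Gamma y=v$ is $v^t\Omega^{-1}v$. In particular $\mu_k^2=b^t\Omega^{-1}b$.

We first show that, with probability at least $1-Cne^{-ch}$,
$$\|\Omega^{-1}\|\le Ca_k^2/h,\qquad\operatorname{tr}\Omega^{-1}\ge c\,a_k^2.\tag{11}$$

Put $d_s=\min(2^sh,k)$ for $s=0,1,\dots$, stopping when $d_s=k$. Let $\Pi_s$ be the orthogonal projection, of rank $d_s$, whose kernel is spanned by $\gamma_1,\dots,\gamma_{k-d_s}$. Let $\Gamma_0$ consist of the columns with indices in $(k-h,k+h]$. For $s\ge1$, let $\Gamma_s$ consist of those with indices in $(k-d_s,k-d_{s-1}]$.

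Given $\Pi_s$, the matrix $\Pi_s(\Gamma_0\mid\dots\mid\Gamma_s)$ is standard Gaussian in the range of $\Pi_s$, with at most $2d_s$ columns. The matrix $\Pi_0\Gamma_0$ has size $h\times2h$. For $s\ge1$, the matrix $\Pi_s\Gamma_s$ has at most $d_s/2$ columns, and its range is that of $\Pi_s-\Pi_{s-1}$.

Outside an event of probability $Ce^{-ch}$, the following hold for all $s$. The matrix $\Pi_s(\Gamma_0\mid\dots\mid\Gamma_s)$ has norm at most $C\sqrt{d_s}$. The matrix $\Pi_s\Gamma_s$ has full rank, and its non-zero singular values are at least $c\sqrt{d_s}$.

Given a unit vector $v$, we can then solve successively
$$\Pi_s\Gamma_sy^{(s)}=\Pi_s\Big(v-\sum_{l<s}\Gamma_ly^{(l)}\Big),\qquad|y^{(s)}|\le C\Big(h^{-1/2}+\sum_{l<s}|y^{(l)}|\Big).$$
Indeed, for $s\ge1$ the previous equation says that $\Pi_{s-1}$ kills the right side. The last projection is the identity, so these blocks form a solution of $\Gamma y=v$. They satisfy $|y^{(s)}|\le C^{s+1}h^{-1/2}$.

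The weights $a_i$ are at most $ea_k$ on block $0$, and at most $2^{-2^{s-1}}a_k$ on block $s\ge1$. Summing gives $\|y\|_a\le Ca_kh^{-1/2}$. This is the first bound in (11).

For the second, outside an event of probability $2ne^{-ch}$ we have $|\Pi_0\gamma_i|^2\le2h$ for all $i>k-h$. Hence
$$\operatorname{tr}(\Pi_0\Omega\Pi_0)\le2h\sum_{i>k-h}a_i^{-2}\le Ch^2a_k^{-2}.$$
Every unit vector satisfies $v^t\Omega^{-1}v\ge1/(v^t\Omega v)$. Sum this over an orthonormal basis of the range of $\Pi_0$ and use the Cauchy–Schwarz inequality. We get
$$\operatorname{tr}\Omega^{-1}\ge h^2/\operatorname{tr}(\Pi_0\Omega\Pi_0)\ge c\,a_k^2,$$
which proves (11).

On this event, $\Sigma=\Omega^{-1}/\operatorname{tr}\Omega^{-1}$ has trace $1$ and norm at most $C/h$. Let $b'$ be an independent copy of $b$. Apply the estimate of Laurent and Massart to $b$, $b'$ and $(b\pm b')/\sqrt2$. Outside an event of probability $Ce^{-ch}$,
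$$b^t\Sigma b\in[0.9,1.1],\qquad b'^t\Sigma b'\in[0.9,1.1],\qquad|b^t\Sigma b'|\le0.1.\tag{12}$$

For $k=h$, this gives $\mu_h^2\le1.1\,h\|\Omega^{-1}\|\le C/n^2<1$, which is (i).

For $k=K$, it gives $\mu_K^2\ge ca_K^2\ge c\,2^{(n-1)/h}/n^2$. This exceeds $\Theta$ because $n/h\ge C\log n$, which is (iii).

For (ii), let $\mathbf e$ be the last coordinate vector of $\mathbb R^k$. Dropping the last equation gives
$$\mu_{k-1}^2=\min_\lambda\,(b+\lambda\mathbf e)^t\Omega^{-1}(b+\lambda\mathbf e),$$
and so
$$\frac{\mu_{k-1}^2}{\mu_k^2}=1-\frac{(b^t\Sigma\mathbf e)^2}{(b^t\Sigma b)(\mathbf e^t\Sigma\mathbf e)}.$$
The law of $(b,\Sigma)$ is orthogonally invariant. Replacing $\mathbf e$ by $b'$ therefore does not change the law of this ratio. By (12), the ratio is at least $80/81$ with probability at least $1-Cne^{-ch}$.

A union bound over $k$ concludes the proof, since $h\ge C\log n$. □

### 4.2. Proof of Theorem 1.3

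For $0\le\epsilon\le1/(4\Theta)$, put
$$F_\epsilon(y,t)=\|y\|_a^2+1-t^3+\epsilon t^4.$$

**Lemma 4.2.** Suppose that (i)–(iii) hold. Then every point $(y,t)\in W(\mathbb R^n,F_\epsilon)$ with $F_\epsilon(y,t)\le0$ satisfies $t>\Theta$.

*Proof.* Suppose that $t\le\Theta$. Then $t\ge1$, $\epsilon t\le1/4$, and
$$\|y\|_a^2\le t^3(1-\epsilon t).\tag{13}$$
By the definition of $W$, there is $k\le n-1$ such that $(y,t)\in L_k$ and the differential of $F_\epsilon$ at $(y,t)$ vanishes on $L_{k+1}$.

The first condition gives
$$t\mu_k\le\|y\|_a.\tag{14}$$
With (13), this yields $\mu_k^2\le t\le\Theta$. Hence $k<K$ by (iii).

Apply the second condition to a vector $(v,1)\in L_{k+1}$ with $\|v\|_a=\mu_{k+1}$. The Cauchy–Schwarz inequality gives
$$t^2(3-4\epsilon t)\le2\|y\|_a\,\mu_{k+1}.\tag{15}$$
By (13) and (15), $\mu_{k+1}\ge\sqrt t\ge1$. Hence $k+1>h$ by (i).

Finally, multiply (14) and (15) and use (13). We obtain
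$$\mu_{k+1}\ge\frac{3-4\epsilon t}{2(1-\epsilon t)}\,\mu_k\ge\frac43\mu_k,$$
which contradicts (ii). □

The cubic of Theorem 1.3 is $\{F_0=0\}$. The only complex critical point of $F_0$ is the origin, where $F_0=1$, so the cubic is smooth. Its real points have $t\ge1$, and it contains $(0,1)$. Thus $\delta(M)=1$.

By Notations 1.1, $P(M)=M\cap W(\mathbb R^n,F_0)$. Lemmas 4.1 and 4.2 now prove the theorem. □

### 4.3. Proof of Proposition 1.5

*Proof of assertion (a).* Fix a point $p$ at which $f_R$ is attained. By Corollary 1.4(2), with the stated probability there is $x\in W(V\cap\mathbb R^n,f)$ with
$$f(x)\le f_R\le B,\qquad|x|\le\Lambda_dR.$$
This event does not depend on the certificate.

The point $\mathbf A^{-1}x$ has norm $|x|$ and belongs to some $V(\mathsf M_i^{\mathbf A})$. Evaluating the $i$-th identity there gives
$$f(x)-a+\varepsilon(1+|x|)^\ell\ge0,$$
and (a) follows.

*Proof of assertion (b).* Take $h=\lceil C\log n\rceil$, with $C$ so large that the event of Lemma 4.1 has probability at least $1-1/n$. Let $f=F_\epsilon$ with $\epsilon=1/(4\Theta)$. This polynomial has compact sublevel sets. Moreover $f(0)=1$, and $f(0,2)=-7+16\epsilon\le-6$.

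On the event of Lemma 4.1, the polynomial $f+t^4/\Theta$ is strictly positive on $W(\mathbb R^n,f)$. For $t\le\Theta$ this follows from Lemma 4.2. For $t>\Theta$ it follows from $t^4/\Theta>t^3$.

By the theorem of Schmüdgen (1991), a polynomial that is strictly positive on a compact basic closed semi-algebraic set lies in the preordering generated by the defining polynomials. Apply it to the compact set
$$V(\mathsf M_i^{\mathbf A})\cap\{x\in\mathbb R^n\mid f^{\mathbf A}(x)\le1\}.$$
For each $i$, we get sums of squares $\mathsf S_i,\mathsf T_i$ with
$$f^{\mathbf A}+(t^4/\Theta)^{\mathbf A}=\mathsf S_i+\mathsf T_i(1-f^{\mathbf A})\mod\langle\mathsf M_i^{\mathbf A}\rangle.$$
This is a $(1/\Theta,4)$-certificate for $0$, and $\Theta\ge e^{cn/\log n}$. □

**Example 4.3.** An exceptional set of flags of positive measure cannot be avoided, even for linear equations. Let $M$ be an affine subspace of dimension $d<n$ with $\delta(M)=1$. Almost surely $P(M)=M\cap L_d$ is a single point.

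The subspace $L_d$ meets the linear span of $M$ in a uniformly distributed line. So this point has norm $1/|\omega_1|$, with $\omega$ uniform on $\mathbb S^d$. The loss is typically of order $\sqrt d$, and it exceeds any given bound with positive probability.
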